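# Compressed Sensing under Simultaneous Additive and Entrywise Multiplicative Perturbations: The Number of Measurements up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $K$-sparse signal $x\in\mathbb R^N$ is measured with a matrix whose entries may each carry a relative error $\varepsilon$, and a noise vector $e$ is added. Both perturbations are worst case. We ask how many measurements are needed, over all matrices and all decoders, to guarantee an $l_2$ error of at most $\Gamma\varepsilon\|x\|_2+C\|e\|_2$.

Fix an integer $n\ge1$, a constant $C$ with $\sqrt n<C<\sqrt{n+1}$, and a sufficiently large constant $\Gamma$. If the columns have norm at most one, the answer is $\min\{N,K^{1+1/(2n)}\}$ up to a factor $O(\log N)$. The exponent of $K$ thus takes the values $3/2,\,5/4,\,7/6,\dots$ and drops whenever $C^2$ passes an integer. If all $K$-column submatrices have norm at most one, as for rescaled restricted isometry matrices, the answer is $\min\{N,K^2\}$ to the same accuracy. Under the second normalization, and for all $\Gamma,C$ above a constant multiple of $\sqrt{\log N}$, it is $\max\{K,C^{-2}\min\{N,K^2/\Gamma^2\}\}$ up to a factor $O(\log^4N)$.

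The lower bounds hold even if the support is known. For the matrices constructed here, a modified $l_p$ minimization with $0<p\le1$ and known noise levels attains the error bound up to a factor depending only on $p$.

**Key words:** Compressed sensing, multiplicative noise, perturbation, restricted isometry property, $l_p$ minimization, partially known support

# CHAPTER 1
# INTRODUCTION

A sensor never realizes its measurement matrix exactly. The decoder holds a nominal $M\times N$ matrix $A$, the device applies $\Phi=A-E$, and the observation is
$$\hat y=(A-E)x+e.\tag{1.1}$$
Herman and Strohmer [2] analyzed basis pursuit in this model. İnce [1] extended the analysis to $l_p$ minimization and also studied recovery with partially known support.

These theorems start from bounds on the spectral norms of $E$ and its submatrices. The components of a device, however, are usually specified by a tolerance:
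$$|E_{ji}|\le\varepsilon|A_{ji}|\quad\text{for all }j,i.\tag{1.2}$$
For a matrix with entries $\pm M^{-1/2}$, condition (1.2) allows $\|Ex\|_2$ to reach $\varepsilon\sqrt K\|x\|_2$. Direct sampling, $A=I$, has error at most $\varepsilon\|x\|_2+\|e\|_2$. It is therefore natural to ask whether a nonconvex decoder, knowledge of the support or a better matrix can make a compressive system about as accurate as direct sampling, and how many measurements this takes.

## 1.1 Motivation and Outline

We answer this question up to logarithmic factors. Protection against either kind of noise alone needs a number of measurements nearly linear in $K$. Bounded amplification of both needs a strictly larger power of $K$, or else a constant fraction of $N$.

Chapter 2 reviews earlier work and states the two main theorems. Chapter 3 proves their lower bounds. Chapter 4 proves their upper bounds and treats $l_p$ minimization with partially known support. The probabilistic estimates for the constructions are in Appendix A.

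# CHAPTER 2
# COMPRESSED SENSING UNDER ENTRYWISE PERTURBATIONS

## 2.1 Notations and Symbols

Throughout, $1\le q\le K\le N$ are integers, $N\ge3$, $L=\log N$ and $\Gamma,C\ge1$. Absolute values of vectors and matrices, and inequalities between them, are entrywise. The best $k$-term approximation of $h$ is $h_{[k]}$, its $k$th largest magnitude is $h^*_k$, and its restriction to a set $S$ is $h_S$. The largest spectral norm of a $q$-column submatrix of $A$ is $\|A\|_2^{(q)}$. The sign $\lesssim$ hides an absolute constant.

**Definition 2.1.1.** *A matrix $A$ is $(\Gamma,C)$-stable if there is a decoder $\Delta:\mathbb R^M\to\mathbb R^N$ such that*
$$\|\Delta(\hat y)-x\|_2\le\Gamma\varepsilon\|x\|_2+C\|e\|_2\tag{2.1}$$
*for all $K$-sparse $x$, all $\varepsilon\ge0$, all $E$ satisfying (1.2) and all $e$. The least number of rows of a $(\Gamma,C)$-stable matrix with $\|A\|_2^{(q)}\le1$ is denoted by $M_q(\Gamma,C)$.*

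A normalization is needed because scaling up $A$ reduces $C$. The case $q=1$ bounds the column norms. The case $q=K$ contains every matrix with the restricted isometry property (RIP) of order $K$, after division by $\sqrt2$. The identity matrix gives $M_q(\Gamma,C)\le N$.

We use the observation of Oettli and Prager [11] that
$$\{Ex:\ |E|\le\varepsilon|A|\}=\{z:\ |z|\le\varepsilon|A||x|\}.\tag{2.2}$$
For the nontrivial inclusion take $E_{ji}=z_j|A_{ji}|\operatorname{sign}(x_i)/(|A||x|)_j$, with $0/0=0$.

## 2.2 Earlier Results

Random sign matrices with $O(K\log N)$ rows satisfy the RIP [4]. Treating $Ex$ as additional noise in the theorem of Candès [3] then gives an error of order $\sqrt K\,\varepsilon\|x\|_2+\|e\|_2$. Under (1.2), the bounds in [2] and in [1, Theorem 4.5.1] have the same factor $\sqrt K$ for these matrices. Rosenbaum and Tsybakov [5] work with entrywise errors directly. Their $l_2$ bound is proportional to $\|x\|_1$, which again can be $\sqrt K\|x\|_2$.

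Polynomial lower bounds are known for related questions. Chandar [6] showed that nonnegative RIP matrices need on the order of $K^2$ rows when $N$ is large. Nelson and Nguyen [7] showed that RIP matrices with optimally many rows are dense for almost all $K$. Allen-Zhu, Gelashvili and Razenshteyn [8] proved that stability under additive noise measured in $l_p$, for $p>1$ and $p\ne2$, costs about $K^p$ rows. The bounds below concern Euclidean noise and place no restriction on signs or sparsity. We know of no earlier determination of the joint cost of the two terms in (2.1).

## 2.3 Number of Measurements

The first theorem concerns bounded constants and the second concerns constants that may grow.

**Theorem 2.3.1.** *Let $n\ge1$ be an integer and $\sqrt n<C<\sqrt{n+1}$. Put*
$$M'=\min\big\{N,\ K\max\{q,K^{1/(2n)}\}\big\}.$$
*There are positive numbers $\Gamma_C,a_C,b_C$, depending only on $C$, such that for every $\Gamma\ge\Gamma_C$,*
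$$a_C\,\Gamma^{-3}M'\le M_q(\Gamma,C)\le b_C\,M'\log N.\tag{2.3}$$

**Theorem 2.3.2.** *Put*
$$M''=\max\Big\{K,\ \frac1{C^2}\min\Big\{N,\frac{qK}{\Gamma^2}\Big\}\Big\}.$$
*Then $M_q(\Gamma,C)\ge M''/30$. There is an absolute constant $c$ such that $M_q(\Gamma,C)\le cM''\log^4N$ whenever $\Gamma,C\ge c\sqrt{\log N}$.*

**Remark 2.3.1.** Let $A$ be a $(\Gamma,C)$-stable RIP matrix with $M<N/(60C^2)$. Theorem 2.3.2, applied to $A/\sqrt2$, gives
$$\Gamma C\ge K/\sqrt{60M}.$$
For $M=O(K\log N)$ and bounded $C$, the factor $\sqrt K$ of Section 2.2 can therefore be improved by at most $O(\sqrt{\log N})$. This holds for every decoder, including $l_p$ minimization.

**Remark 2.3.2.** Each kind of noise alone is inexpensive. If one of $\Gamma,C$ equals $c\sqrt L$ and the other is unrestricted, then $O(K\log^4N)$ rows suffice. For $q=1$ this many rows suffice even with $\Gamma=C=c\sqrt L$, so the exponent $1+1/(2n)$ is the price of a bounded $C$. For $q=K$ and $N\ge K^2$, nearly linear $M$ forces $\Gamma C\ge\sqrt K$ up to logarithmic factors.

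# CHAPTER 3
# NECESSARY NUMBER OF MEASUREMENTS

## 3.1 Introduction

Both lower bounds come from pairs of signals that produce the same observation.

**Lemma 3.1.1.** *Let $A$ be $(\Gamma,C)$-stable. Let $w\ge0$ be $K$-sparse and let $h$ be supported in the support of $w$. If $|Ah-e|\le|A|w$, then*
$$\|h\|_2\le2\Gamma\|w\|_2+C\|e\|_2.\tag{3.1}$$
*In particular, $M\ge K$.*

*Proof.* Let $x^\pm=w\pm\varepsilon h/2$, with $\varepsilon>0$ so small that $x^\pm\ge w/2$. Put $z=Ah-e$. Then
$$Aw=Ax^\pm\mp\varepsilon z/2\mp\varepsilon e/2,\qquad|\varepsilon z/2|\le\varepsilon|A||x^\pm|.$$
By (2.2), $Aw$ is a possible observation of both signals, with additive noise of norm $\varepsilon\|e\|_2/2$. Applying (2.1) to each gives
$$\varepsilon\|h\|_2\le\Gamma\varepsilon(\|x^+\|_2+\|x^-\|_2)+C\varepsilon\|e\|_2.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. If $M<K$, a large multiple of a $K$-sparse null vector violates (3.1) with $e=0$. $\square$

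**Remark 3.1.1.** The two signals have the same support, tolerance and additive noise level. All lower bounds therefore remain valid for decoders that are given these data.

Two elementary estimates will be used. If $X$ is a sum of independent symmetric variables bounded by $\alpha$, with variance $\sigma^2$, and if $\nu>0$, then
$$\mathbb EX^4\le3\sigma^4+\alpha^2\sigma^2,\qquad\mathbb E(|X|-\nu)_+^2\le\frac{\mathbb EX^4}{16\nu^2}.\tag{3.2}$$
The second follows from $|X|-\nu\le X^2/(4\nu)$. For a weighted sum of random signs, $\mathbb EX^4\le3\sigma^4$. We call $\operatorname{sign}(X)(|X|-\nu)_+$ the *overflow* of $X$ over $\nu$.

## 3.2 Matrices With Bounded Restricted Norm

**Theorem 3.2.1.** *If $A$ is $(\Gamma,C)$-stable and $\|A\|_2^{(q)}\le1$, then*
$$M\ge\frac1{30C^2}\min\Big\{N,\frac{qK}{\Gamma^2}\Big\}.$$

*Proof.* As in [6, 7], the norm bound limits the large entries. Let $A'$ retain the entries of $A$ with magnitude above $q^{-1/2}$. The squares of any $q$ entries in a row sum to at most one. Hence each row of $A'$ has fewer than $q$ nonzero entries and norm at most one. So there is a set $W$ of $K$ columns with $\|A'_W\|_F^2\le KM/N$.

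Let $w=\mathbf 1_W$, $\nu=|A|w$ and $G=4\Gamma$. Let $h$ have independent symmetric entries $\pm G$ on $W$ and vanish elsewhere. The variable $X_j=((A-A')h)_j$ has variance at most $G^2q^{-1/2}\nu_j$. By (3.2), its overflow $e^o_j$ over $\nu_j$ satisfies
$$\mathbb E(e^o_j)^2\le\frac{3G^4}{16q}.$$
This also holds when $\nu_j=0$, since then $X_j=0$.

With $e=A'h+e^o$ we have $|Ah-e|\le|A|w$. Taking root mean squares in (3.1) gives
$$G\sqrt K\le2\Gamma\sqrt K+C\Big(G\sqrt{KM/N}+\tfrac14G^2\sqrt{3M/q}\Big).$$
Thus $\frac12\le C\sqrt{M/N}+C\Gamma\sqrt{3M/(qK)}$. The claim follows because $4(1+\sqrt3)^2<30$. $\square$

Together with $M\ge K$, this proves the lower bound in Theorem 2.3.2.

## 3.3 Matrices With Bounded Columns

Consider a change of amplitude $t$ on top of a flat sparse signal. Its effect through small entries of $A$ is hidden by the multiplicative noise of the flat signal. Large entries are few, and their effect can be hidden by adding suitable coordinates to the signal. Only an intermediate range of entries, which depends on $t$, detects the change. When $M$ is small there are $n+1$ disjoint such ranges, and one of them holds at most a fraction $1/(n+1)$ of the column energy.

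**Theorem 3.3.1.** *Let $n\ge1$ and $C<\sqrt{n+1}$. There is $a>0$, depending only on $n$ and $C$, such that every $(\Gamma,C)$-stable matrix with columns of norm at most one satisfies*
$$M\ge a\min\Big\{\frac N{\Gamma^2},\ \frac{K^{1+1/(2n)}}{\Gamma^{2+1/n}}\Big\}.$$

*Proof.* The case $K=1$ is trivial, and zero rows may be deleted. Put
$$\eta=\frac{1-C/\sqrt{n+1}}{10+C},\quad G=\frac\Gamma\eta,\quad K_0=\lfloor K/2\rfloor,\quad R=\frac{2G^2M}{\eta^3K_0},\quad t_\ell=\frac{G^2R^\ell}\eta$$
for $0\le\ell\le n$. Since $M\ge K$, we have $R>1$. It suffices to show that
$$M\le N/G^2\quad\text{and}\quad t_n\le G\sqrt{K_0}\tag{3.3}$$
cannot both hold, because failure of the second inequality means $R>(\eta\sqrt{K_0}/G)^{1/n}$. Assume (3.3).

*Choice of the amplitude.* Let $W$ be a uniformly random set of $K_0$ columns and put $\nu=|A|\mathbf 1_W$. The *level* of a nonzero entry $A_{ji}$ with $i\in W$ is $\nu_j/|A_{ji}|$. The $n+1$ intervals $(t_\ell/(\eta R),\,t_\ell/\eta]$ are disjoint, and $\|A_W\|_F^2\le K_0$. So for some $\ell$, the entries with level in the $\ell$th interval have expected sum of squares at most $K_0/(n+1)$.

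Put $t=t_\ell$ and $b=t/(\eta R)$, so that
$$G^2Mb/t=\eta^2K_0/2.\tag{3.4}$$
Split the columns in $W$ as $A^{\rm big}+A^{\rm mid}+A^{\rm small}$, according to whether the level is at most $b$, lies in $(b,t/\eta]$, or exceeds $t/\eta$.

Let $\pi=G^2/t^2$, which lies in $[1/K_0,1]$. Given $W$, choose $h_i$ independently for $i\in W$, equal to each of $\pm t$ with probability $\pi/2$ and to zero otherwise. Put $h=0$ outside $W$. Then
$$\mathbb E\|h\|_2^2=G^2K_0,\qquad\mathbb E\|h\|_2^4\le2(G^2K_0)^2,\qquad\mathbb E\|A^{\rm mid}h\|_2^2\le\frac{G^2K_0}{n+1}.\tag{3.5}$$

*Small entries.* Given $W$, the summands of $X_j=(A^{\rm small}h)_j$ are bounded by $\eta\nu_j$. Its variance satisfies $\sigma_j^2\le G^2\eta\nu_j^2/t\le\eta^2\nu_j^2$. By (3.2), its overflow $e^o_j$ over $\nu_j$ has second moment at most $\eta^2\sigma_j^2/4$. Since $\sum_j\sigma_j^2\le G^2K_0$,
$$\mathbb E\|e^o\|_2^2\le\eta^2G^2K_0/4.\tag{3.6}$$

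*Big entries.* Each row of $A^{\rm big}$ has at most $b$ nonzero entries. Let $P_j$ be the positions of the $\min\{N,\lceil t\rceil\}$ largest magnitudes in row $j$ of the full matrix $A$. Put
$$\alpha_j^2=\sum_{i\in P_j}A_{ji}^2,\qquad D_j=|(A^{\rm big}h)_j|.$$
Define $w^{(j)}_i=D_j|A_{ji}|/\alpha_j^2$ for $i\in P_j$, and $w_i^{(j)}=0$ otherwise. Let $w'$ be the entrywise maximum of the vectors $w^{(j)}$. Then
$$|A|w'\ge D,\qquad\|w'\|_2^2\le\sum_jD_j^2/\alpha_j^2.$$
Each position in $P_j$ belongs to $W$ with probability $K_0/N$. Each entry of row $j$ outside $P_j$ has square at most $\alpha_j^2/t$. Therefore
$$\mathbb ED_j^2\le G^2\alpha_j^2(K_0/N+b/t).$$
Also $\mathbb P(D_j\ne0)\le\pi b$. Using (3.3) and (3.4), we obtain
$$\mathbb E\|w'\|_2^2\le2K_0,\qquad\mathbb E|\operatorname{supp}w'|\le2t\pi bM=\eta^2K_0.\tag{3.7}$$

*Conclusion.* Put $w=\mathbf 1_W+w'$ and $e=A^{\rm mid}h+e^o$. Then $|Ah-e|\le D+\nu\le|A|w$. The event $\mathcal G=\{|\operatorname{supp}w'|\le K_0\}$ has probability at least $1-\eta^2$, and (3.1) holds on it. By (3.5) and the Cauchy–Schwarz inequality,
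$$\mathbb E\big[\|h\|_2^2\mathbf 1_{\mathcal G}\big]\ge(1-\sqrt2\eta)G^2K_0\ge(1-2\eta)^2G^2K_0.$$
Multiply (3.1) by $\mathbf 1_{\mathcal G}$, take root mean squares, and divide by $G\sqrt{K_0}$. By (3.5)–(3.7),
$$1-2\eta\le2(1+\sqrt2)\eta+\frac C{\sqrt{n+1}}+\frac{C\eta}2.$$
This contradicts the choice of $\eta$. $\square$

Since $\|A\|_2^{(1)}\le\|A\|_2^{(q)}$, Theorems 3.2.1 and 3.3.1 together prove the lower bound in (2.3).

# CHAPTER 4
# SUFFICIENT NUMBER OF MEASUREMENTS

## 4.1 Introduction

The upper bounds are obtained through an entrywise version of the robust null space property [16]. Write $\|w\|_*=\|w\|_2+\|w\|_1/\sqrt K$.

**Definition 4.1.1.** *Let $0<\eta\le1/8$. A matrix $A$ has property $P(\Gamma_0,C_0,\eta)$ if, for all $h$, $e$ and $w\ge0$, the inequality $|Ah-e|\le|A|w$ implies*
$$\|h\|_2\le\Gamma_0\|w\|_*+C_0\|e\|_2+\eta\|h\|_1/\sqrt K.\tag{4.1}$$

Choosing an arbitrary signal consistent with the data could double $C_0$, and this would move the thresholds in Theorem 2.3.1. The loss is avoided by the argument behind Kirszbraun's extension theorem [12], which was also used to build stable decoders in [13].

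**Lemma 4.1.1.** *A matrix with property $P(\Gamma_0,C_0,\eta)$ is $(\Gamma,C)$-stable for $\Gamma=4\Gamma_0/\sqrt\eta$ and $C=(1+4\eta)C_0$.*

*Proof.* Fix $\hat y$. Call $(x,\varepsilon,e)$ an explanation if $x$ is $K$-sparse and $|\hat y-Ax-e|\le\varepsilon|A||x|$. Attach to it the closed ball with centre $x$ and radius $\varrho=\Gamma\varepsilon\|x\|_2+C\|e\|_2$. Any common point of these balls can serve as $\Delta(\hat y)$. By compactness it suffices to intersect finitely many of them.

For two explanations, apply (4.1) to $h=x-x'$, the noise vector $e'-e$, and $w=\varepsilon|x|+\varepsilon'|x'|$. This gives
$$(1-2\eta)\|x-x'\|_2\le C_0\|e-e'\|_2+2\Gamma_0(\varepsilon\|x\|_2+\varepsilon'\|x'\|_2).$$
Draw the two explanations independently from any distribution on the finite family. Put $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|_2^2$. We have $\mathbb E\|x-x'\|_2^2=2\operatorname{Var}x$ and $\mathbb E\|e-e'\|_2^2\le2\mathbb E\|e\|_2^2$. Hence
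$$(1-2\eta)^2\operatorname{Var}x\le(1+\eta)C_0^2\,\mathbb E\|e\|_2^2+8(1+\eta^{-1})\Gamma_0^2\,\mathbb E\,\varepsilon^2\|x\|_2^2.$$
As $\eta\le1/8$, this yields $\operatorname{Var}x\le\mathbb E\varrho^2$.

Let $z$ minimize $F(z)=\max(\|z-x\|_2^2-\varrho^2)$, where the maximum is over the finite family. By optimality, $z=\mathbb Ex$ for some distribution on the explanations that attain the maximum. Thus $F(z)=\operatorname{Var}x-\mathbb E\varrho^2\le0$, and $z$ lies in every ball. $\square$

## 4.2 Sparse Blocks

Our matrices are stacks of sparse blocks with different densities. The use of several scales goes back to Gilbert, Strauss, Tropp and Vershynin [10]. The counting of collisions follows the expander method of Berinde et al. [9].

For a block $\Xi$, let $\Xi_i$ be its $i$th column and $\mathcal N(i)$ the support of that column. Put $\mathcal N(S)=\bigcup_{i\in S}\mathcal N(i)$. For a set $S$ with signs $\sigma\in\{\pm1\}^S$, define $u(S,\sigma)$ by $u_j=\sigma_i\Xi_{ji}$ if $i$ is the only member of $S$ with $j\in\mathcal N(i)$, and by $u_j=0$ in all other rows.

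**Lemma 4.2.1.** *There is an absolute constant $c_0\ge1$ with the following property. If $0<\rho\le1$ and $d=\rho m\ge100L$, there is $\Xi\in\{0,\pm1\}^{m\times N}$, called a block of density $\rho$, such that:*

*(a) $\big||\mathcal N(i)|-d\big|\le5\sqrt{dL}$ for all $i$. In particular $d/2\le|\mathcal N(i)|\le2d$.*

*(b) For all sets $S,U$,*
$$\sum_{i\in U}|\mathcal N(i)\cap\mathcal N(S\setminus\{i\})|\le c_0\big(\rho d|S||U|+L(|S|+|U|)\big).$$

*(c) $\|\Xi\|_2^{(q)}\le(1+2/N)\sqrt d+c_0\sqrt{qL}$. If $m\le N$, then also $\|\Xi\|_2\le c_0\sqrt{\rho NL}$.*

*(d) If $|S|=k$, $|U|\le k$, $S\cap U=\emptyset$ and $u=u(S,\sigma)$, then*
$$\sum_{i\in U}|\langle u,\Xi_i\rangle|\le c_0k\big(\sqrt{\rho kdL}+L\big).$$

*(e) If $\rho=1/k$ for an integer $k\le N$, then for all $h$,*
$$\|\Xi h\|_1\ge\tfrac12\sqrt{dm}\,\|h-h_{[k]}\|_2-c_0\sqrt{dL}\,\|h\|_1.$$

The proof is given in Appendix A.

## 4.3 Stability With Bounded Constants

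The first matrix has $n$ blocks. Each receives a fraction $1/n$ of the energy and detects one range of amplitudes.

**Theorem 4.3.1.** *For every integer $n\ge1$ and $0<\eta\le1/8$ there is a matrix with $\|A\|_2^{(q)}\le1$ and property $P(1,(1+\eta)\sqrt n,\eta)$ whose number of rows is*
$$O_{n,\eta}\big(K\max\{q,K^{1/(2n)}\}L\big).$$

*Proof.* Let $\theta\le1/10$ be a small positive number depending only on $n$ and $\eta$. If $N<1/\theta$, take $A=I$. Otherwise put
$$V=\frac{\sqrt K}\eta,\qquad Q=\Big(\frac V\theta\Big)^{1/n},\qquad\tau_\ell=Q^{\ell-n},\qquad m=\lceil\theta^{-4}V^2L\max\{q,Q\}\rceil.$$
Thus $\tau_0=\theta/V$ and $\tau_n=1$. For $1\le\ell\le n$, let $\Xi^\ell$ be a block with $m$ rows and density $\rho_\ell=\theta\tau_{\ell-1}/V$. The number $d_\ell=\rho_\ell m$ satisfies
$$d_\ell\ge\theta^{-2}qL,\qquad d_\ell\ge\theta^{-1}\tau_\ell VL.\tag{4.2}$$
Put $\beta=1+(2+c_0)\theta$, and let $A$ be the stack of the matrices $\Xi^\ell/(\beta\sqrt{nd_\ell})$. It has the stated number of rows, and $\|A\|_2^{(q)}\le1$ by (c).

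Suppose $|Ah-e|\le|A|w$. Put $f=(|h|-w)_+$ and $v=|h|+w$. Since $\|h\|_2\le\|w\|_2+\|f\|_2$, it suffices to prove
$$\|f\|_2\le\max\big\{\|v\|_1/V,\ (1+\eta)\sqrt n\|e\|_2\big\}.\tag{4.3}$$
We may assume that $\|f\|_2>\|v\|_1/V$ and, after scaling, that $\|f\|_2=1$. Let $f^\ell$ be the part of $f$ with values in $(\tau_{\ell-1},\tau_\ell]$. Then
$$\sum_{\ell=1}^n\|f^\ell\|_2^2\ge1-\tau_0V=1-\theta,\qquad\|f^\ell\|_1\le\min\{V,1/\tau_{\ell-1}\}.\tag{4.4}$$

Fix $\ell$. Let $e^\ell$ be the part of $e$ in block $\ell$, and put $\tilde e=\beta\sqrt{nd_\ell}\,e^\ell$ and $\bar v=\min\{v,\tau_\ell\}$. Consider a row $j$ of $\Xi^\ell$ that meets the support of $f^\ell$. Let $o(j)$ maximize $f^\ell_i$ among the indices $i$ with $j\in\mathcal N(i)$, and put
$$g_j=f^\ell_{o(j)},\qquad I_j=\sum_{i\ne o(j):\ j\in\mathcal N(i)}\bar v_i.$$

We claim that $|\tilde e_j|\ge(g_j-I_j)_+$. If some term of $I_j$ has been truncated, then $I_j\ge\tau_\ell\ge g_j$ and the claim is trivial. Otherwise,
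$$|\tilde e_j|\ge|(\Xi^\ell h)_j|-(|\Xi^\ell|w)_j\ge g_j-I_j.$$
It follows that $\tilde e_j^2\ge g_j^2-2g_jI_j$. Since $f^\ell\le\bar v$, we also have
$$\sum_{i:\ j\in\mathcal N(i)}(f^\ell_i)^2\le g_j^2+g_jI_j.$$
Summing over these rows and using (a) and (4.2) gives
$$\|\tilde e\|_2^2\ge(1-5\theta)d_\ell\|f^\ell\|_2^2-3\sum_jg_jI_j.\tag{4.5}$$

Apply (b) to $S=\{i:f_i^\ell>\lambda\}$ and $U=\{i:\bar v_i>\mu\}$. Its left side counts, among others, every pair $(j,i)$ with $o(j)\in S$, $i\in U\setminus\{o(j)\}$ and $j\in\mathcal N(i)$. Integration over $\lambda,\mu\in[0,\tau_\ell]$ therefore gives
$$\sum_jg_jI_j\le c_0\Big(\rho_\ell d_\ell\|f^\ell\|_1\|v\|_1+L\tau_\ell(\|f^\ell\|_1+\|v\|_1)\Big)\le3c_0\theta d_\ell,$$
where the last step uses (4.2) and (4.4). Substitute this in (4.5), divide by $d_\ell$ and sum over $\ell$:
$$\beta^2n\|e\|_2^2\ge(1-5\theta)(1-\theta)-9c_0n\theta.$$
For sufficiently small $\theta$ the right side is at least $\beta^2/(1+\eta)^2$. This proves (4.3). $\square$

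*Proof of the upper bound in Theorem 2.3.1.* Choose $\eta\le1/8$ with $(1+4\eta)(1+\eta)\sqrt n\le C$, and put $\Gamma_C=4/\sqrt\eta$. Apply Lemma 4.1.1 to the matrix of Theorem 4.3.1, or use the identity if it has fewer rows. $\square$

## 4.4 Stability With Growing Constants

A larger $\Gamma$ permits denser blocks, and denser blocks carry more energy under the constraint $\|A\|_2^{(q)}\le1$.

**Theorem 4.4.1.** *There is an absolute constant $c_1$ with the following property. Let $k_0\le K$ be a power of two and let $m$ be an integer with $c_1KL^2\le m\le N$. Then there is a matrix with $O(mL)$ rows, $\|A\|_2^{(q)}\le1$ and property $P(\Gamma_0,C_0,1/8)$, where*
$$\Gamma_0\lesssim\sqrt{LK/k_0},\qquad C_0\lesssim\sqrt L+L\sqrt{\min\{N,qk_0\}/m}.$$

*Proof.* Put $\gamma=1/(8c_0)$. For each $k=1,2,4,\dots,k_0$ take a block with $m$ rows and density $\gamma/\sqrt{kk_0}$. Take one further block with $m$ rows and density $1/k_0$. There are $J\lesssim L$ blocks. Each has $d\ge\gamma m/k_0\ge100c_0L$ if $c_1$ is large.

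Let $A$ be the stack of the matrices $\Xi/(\sqrt J\|\Xi\|_2^{(q)})$, so that $\|A\|_2^{(q)}\le1$. Suppose $|Ah-e|\le|A|w$. In each block this reads $|\Xi h-\tilde e|\le|\Xi|w$, where $\tilde e$ is the rescaled part of $e$. By (c),
$$\Big(\sum_{\rm blocks}\frac{\|\tilde e\|_2^2}d\Big)^{1/2}\lesssim\sqrt L\Big(1+\sqrt{L\min\{N,qk_0\}/m}\Big)\|e\|_2.\tag{4.6}$$

Consider the block that belongs to $k$. Let $S$ index the $k$ largest entries of $h$, let $\sigma$ be their signs, and put $u=u(S,\sigma)$. By (a), (b) and $\rho k\le\gamma$, the vector $u$ has at least
$$kd/2-c_0(\rho dk^2+2Lk)\ge kd/4$$
nonzero entries. Hence
$$\tfrac14kd\,h_k^*\le\langle u,\Xi h_S\rangle\le\sqrt{2kd}\,\|\tilde e\|_2+|\langle u,\Xi h_{S^c}\rangle|+\langle|u|,|\Xi|w\rangle.\tag{4.7}$$

A vector with $l_\infty$ norm at most $1$ and $l_1$ norm at most $k$ is a convex combination of signed indicators of subsets of its support, each of size at most $k$. Applying this to $kh_{S^c}/\|h\|_1$ and using (d) gives
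$$|\langle u,\Xi h_{S^c}\rangle|\le c_0(\sqrt{\rho kdL}+L)\|h\|_1.$$
Let $S'$ be the union of $S$ and the positions of the $k$ largest entries of $w$. Using (a) on $S'$, and the same convexity argument with (b) outside $S'$, gives
$$\langle|u|,|\Xi|w\rangle\le2d\sqrt{2k}\,\|w\|_2+c_0(\rho dk+2L)\|w\|_1.$$
Now divide (4.7) by $d\sqrt k$. We have $\rho\sqrt k=\gamma/\sqrt{k_0}$ and $L/(d\sqrt k)\lesssim\sqrt{L/m}\le1/\sqrt{k_0}$. Therefore
$$\sqrt k\,h_k^*\lesssim\frac{\|\tilde e\|_2}{\sqrt d}+\|w\|_2+\frac{\|w\|_1}{\sqrt{k_0}}+\sqrt{\frac Lm}\,\|h\|_1.\tag{4.8}$$

In the last block, $\|\Xi h\|_1\le\sqrt m\|\tilde e\|_2+2d\|w\|_1$. By (e), $\|h-h_{[k_0]}\|_2$ obeys the bound on the right of (4.8) for that block. Finally,
$$\|h\|_2^2\le\sum_{k=1,2,4,\dots,k_0}k(h_k^*)^2+\|h-h_{[k_0]}\|_2^2.$$
Combining these estimates with (4.6) gives (4.1) with the stated $\Gamma_0$ and $C_0$. The coefficient of $\|h\|_1$ is $O(L/\sqrt m)$, which is at most $1/(8\sqrt K)$ if $c_1$ is large. $\square$

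*Proof of the upper bound in Theorem 2.3.2.* Let $c_2$ be a large absolute constant. Let $k_0\in\{1,2,4,\dots\}$ be minimal with $k_0\ge c_2KL/\Gamma^2$. If $c$ is large, then $k_0\le K$. Put
$$m=\big\lceil c_2L^2\big(K+C^{-2}\min\{N,qk_0\}\big)\big\rceil.$$
If $m>N$, use the identity. Otherwise Theorem 4.4.1 and Lemma 4.1.1 give a $(\Gamma,C)$-stable matrix, provided that first $c_2$ and then $c$ are chosen large enough. Since $k_0\lesssim1+KL/\Gamma^2$ and $q\le K$, the number of rows is $O(mL)=O(M''L^4)$. $\square$

## 4.5 $l_p$ Minimization With Partially Known Support

The decoder of Lemma 4.1.1 is not claimed to be efficient. The same matrices can also be decoded by the $l_p$ program of [1], once its Euclidean constraint is replaced by one that reflects (1.2).

**Theorem 4.5.1.** *Let $A$ have property $P(\Gamma_0,C_0,\eta)$ and let $0<p\le1$. Let $x\in\mathbb R^N$ be arbitrary, and assume (1.1) and (1.2). Let $T$ be a known set with $|T|+k\le K$, and put $r=x-x_T$. Given $\omega_1\ge\varepsilon\|x\|_*$ and $\omega_2\ge\|e\|_2$, let $\hat x$ be the $z$-component of a solution of*
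$$\min_{z,g,u}\|z_{T^c}\|_p^p\quad\text{subject to}\quad|\hat y-Az-g|\le|A|u,\quad u\ge0,\quad\|u\|_*\le\omega_1,\quad\|g\|_2\le\omega_2.\tag{4.9}$$
*Then*
$$\|\hat x-x\|_2^p\le\frac{4^p}{1-4^{-p}}(\Gamma_0\omega_1+C_0\omega_2)^p+\frac2{4^p-1}\,\frac{\|r-r_{[k]}\|_p^p}{K^{1-p/2}}.$$

*Proof.* The point $(x,e,\varepsilon|x|)$ is feasible. Thus $h=\hat x-x$ satisfies
$$|Ah-(e-g)|\le|A|(u+\varepsilon|x|).$$
Every entry of $h$ beyond the $2K$ largest has magnitude at most $K^{-1/p}\|h-h_{[K]}\|_p$. Hence
$$\|h\|_1\le\sqrt{2K}\|h\|_2+K^{1-1/p}\|h-h_{[K]}\|_p.$$
Since $\eta\le1/8$, inequality (4.1) now gives
$$\|h\|_2\le4(\Gamma_0\omega_1+C_0\omega_2)+\tfrac14K^{1/2-1/p}\|h-h_{[K]}\|_p.\tag{4.10}$$

Let $T_0$ be the support of $r_{[k]}$. As in the proof of [1, Theorem 3.4.1], optimality and the triangle inequality for $\|\cdot\|_p^p$ give
$$\|h_{(T\cup T_0)^c}\|_p^p\le\|h_{T_0}\|_p^p+2\|r-r_{[k]}\|_p^p.$$
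The left side is at least $\|h-h_{[K]}\|_p^p$, and $\|h_{T_0}\|_p^p\le K^{1-p/2}\|h\|_2^p$. Raise (4.10) to the power $p$, use subadditivity, substitute these bounds and solve for $\|h\|_2^p$. $\square$

**Remark 4.5.1.** If $x$ has at most $k$ nonzero entries outside $T$, the last term vanishes and $\|x\|_*\le2\|x\|_2$. With the exact noise levels, (4.9) then attains the error bounds of Theorems 2.3.1 and 2.3.2 up to a factor depending only on $p$. For $p=1$ it is a second-order cone program.

# CHAPTER 5
# CONCLUSION

The number of measurements needed under worst-case additive noise and entrywise multiplicative noise has been determined up to logarithmic factors in two regimes. The first is that of a fixed $C$ with $C^2$ not an integer and a sufficiently large fixed $\Gamma$. The second is that of constants above a multiple of $\sqrt{\log N}$.

In the first regime, for large $N$, the restricted isometry normalization requires a quadratic number of measurements. If only the columns are normalized, the exponent is $1+1/(2\lfloor C^2\rfloor)$. Neither a nonconvex decoder nor knowledge of the support lowers these exponents.

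Some cases are not settled. These include the logarithmic factors and the exponent at integer values of $C^2$. For $q=1$ and bounded $C$, the dependence on a polynomially large $\Gamma$ in Theorem 3.3.1 is not shown to be sharp. It also remains to find explicit matrices, and an efficient decoder that attains the exact thresholds $\sqrt n$.

# LIST OF REFERENCES

[1] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations*. Ph.D. thesis, University of Gaziantep.

[2] M. A. Herman and T. Strohmer. (2010). General deviants: An analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4 (2) 342–349.

[3] E. J. Candès. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346 (9–10) 589–592.

[4] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28 253–263.

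[5] M. Rosenbaum and A. B. Tsybakov. (2010). Sparse recovery under matrix uncertainty. *Annals of Statistics*, 38 (5) 2620–2651.

[6] V. Chandar. (2010). *Sparse Graph Codes for Compression, Sensing, and Secrecy*. Ph.D. thesis, MIT.

[7] J. Nelson and H. L. Nguyen. (2013). Sparsity lower bounds for dimensionality reducing maps. In *Proc. STOC*. arXiv:1211.0995.

[8] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn. (2015). Restricted isometry property for general p-norms. In *Proc. SoCG*. arXiv:1407.2178.

[9] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Proc. Allerton Conference*. arXiv:0804.4666.

[10] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. (2007). One sketch for all: Fast algorithms for compressed sensing. In *Proc. STOC*.

[11] W. Oettli and W. Prager. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6 405–409.

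[12] M. D. Kirszbraun. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22 77–108.

[13] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. (2022). Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22 607–648.

[14] S. Boucheron, G. Lugosi, and P. Massart. (2013). *Concentration Inequalities*. Oxford University Press.

[15] J. A. Tropp. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8 (1–2) 1–230.

[16] S. Foucart and H. Rauhut. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

# APPENDIX A
# DERIVATION OF LEMMA 4.2.1

Let the entries of $\Xi$ be independent, equal to each of $\pm1$ with probability $\rho/2$ and to zero otherwise. There are six assertions, counting the two parts of (c) separately. We show that (a) fails with probability at most $1/10$, and that each other assertion fails together with (a) holding with probability at most $1/10$. A matrix with all the properties then exists. The scalar inequalities used here can be found in [14].

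**(a)** Chernoff's inequality and a union bound over the columns give failure probability at most $2N\cdot N^{-25/3}$.

**(b)** First let $S$ and $U$ be disjoint and nonempty. Condition on the columns in $S$, assuming $|\mathcal N(S)|\le2d|S|$. The sum in (b) is then binomial with mean $\mu\le2\rho d|S||U|$. It exceeds $2\mu+t$ with probability at most $\exp(-t)$. Take $t=5L(|S|+|U|)$ and sum over the at most $N^{|S|+|U|}$ pairs of sets of each pair of sizes.

For general $S$ and $U$, colour each index red or blue independently with equal probabilities. Apply the disjoint case to the red part of $S$ and the blue part of $U$. Each pair $(i,j)$ counted in (b) is still counted with probability at least $1/4$. This costs a factor four in $c_0$.

**(c)** A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $\exp(-t^2/8)$. For a fixed unit vector $x$, this applies to $\|\Xi x\|_2$, whose mean is at most $\sqrt d$.

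Choose a $1/N$-net of the unit sphere in every $q$-dimensional coordinate subspace, with at most $N^{3q}$ points in total. A union bound with $t=\sqrt{48qL}$ has failure probability at most $N^{-3q}$. Passing from the nets to the spheres multiplies the bound by $(1-1/N)^{-1}\le1+2/N$.

If $m\le N$, the matrix Bernstein inequality [15, Theorem 6.1.1] applies with variance parameter $\rho N$ and summands of norm at most one. It gives
$$\mathbb E\|\Xi\|_2\le\sqrt{2\rho N\log(2N)}+\tfrac13\log(2N)\lesssim\sqrt{\rho NL}.$$
Markov's inequality proves the second part.

**(d)** Fix $S$, $\sigma$, $U$ and signs $\sigma'$ on $U$. For each $k$ there are at most $(2N)^k(2N+1)^k\le N^{4k}$ choices. Condition on the columns in $S$, assuming $|\mathcal N(S)|\le2kd$. Then $\sum_{i\in U}\sigma'_i\langle u,\Xi_i\rangle$ is a sum of independent centred variables bounded by one, with variance at most $2\rho k^2d$. By Bernstein's inequality, it exceeds $\sqrt{4\rho k^2dt}+t$ with probability at most $\exp(-t)$. Take $t=8kL$ and sum over all choices and all $k$.

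**(e)** Symmetrization, the contraction principle and Bernstein's inequality give
$$\mathbb E\sup_{\|h\|_1\le1}\big(\mathbb E\|\Xi h\|_1-\|\Xi h\|_1\big)\le2\,\mathbb E\max_i\Big|\sum_j\Xi_{ji}\Big|\lesssim\sqrt{dL}.$$
By Markov's inequality, it remains only to bound $\mathbb E\|\Xi h\|_1$ from below. This is a norm of $h$ that is invariant under changes of sign, so it is nondecreasing in each $|h_i|$.

Put $\bar h=\min\{|h|,h_k^*\}$ and $X=(\Xi\bar h)_1$. Then $\mathbb EX^2=\rho\|\bar h\|_2^2\ge\|\bar h\|_\infty^2$. By (3.2), $\mathbb EX^4\le4(\mathbb EX^2)^2$. Hölder's inequality now gives
$$\mathbb E\|\Xi h\|_1\ge m\,\mathbb E|X|\ge\tfrac m2\sqrt{\mathbb EX^2}\ge\tfrac12\sqrt{dm}\,\|h-h_{[k]}\|_2.\qquad\square$$
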